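# Consistency of Kernel-Matched Curve Registration: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Summary.** Kernel-matched registration estimates the time warp between two noisy curves by maximizing a kernel score, with bandwidth $h_t$ for time and $h_y$ for the response. Bhaumik, Srivastava and Sengupta (2017) state that the estimator is consistent over any compact class of warps when $n^2h_th_y^2\to\infty$. We show that this statement is false: there is a counterexample whenever $n^2h_t^2h_y$ does not tend to infinity. We give a short proof of consistency when $n^2h_t^2h_y/(\log n)^6\to\infty$, with no other hypothesis strengthened. The convergence is uniform wherever the two records overlap. Among bandwidths that are powers of $n$, the proof covers every choice for which the original statement is true.

*Keywords:* Chaining; Consistency; Curve alignment; Warping function

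## 1. Introduction

Two records of one phenomenon are often indexed by clocks that disagree. Registration is the estimation of the increasing map, or warp, that converts one clock into the other.

Kneip and Gasser (1992) approached the problem by matching landmarks. Wang and Gasser (1997) and Ramsay and Li (1998) minimized penalized distances between smoothed records. Bhaumik, Srivastava and Sengupta (2017), hereafter BSS, dispensed with both landmarks and pre-smoothing. They score a warp by how well the responses agree among the pairs of observations that it brings together in time. Their main result, Theorem 3.6, asserts that the maximizer of this score over a compact class is consistent. An earlier version (Bhaumik et al., 2015) states the same conclusion under $nh_t\to\infty$ and $nh_y\to\infty$, and Bhaumik and Sengupta (2017) invoke the result when estimating the mean curve. We know of no proof other than theirs.

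BSS reach the theorem through five preliminary theorems and three lemmas, and one step fails. The second lemma of their Appendix bounds the denominator of the score from below by a positive multiple of $1/h_t$. This uses a fixed positive lower bound for a probability density at arguments of order $1/h_t$. It also conflicts with the convergence of that denominator to a finite limit.

The step cannot be repaired under their assumptions, for the following heuristic reason. Mark a pair of observation times in the plane whenever the two responses differ by less than $h_y$. There are about $n^2h_y$ marks, and about $n^2h_th_y$ of them lie within $h_t$ of the graph of the true warp. An increasing curve can be steered through roughly the square root of a given number of random points (Hammersley, 1972; Arias-Castro et al., 2005), here $n\sqrt{h_y}$. Chance matches therefore compete with the signal unless $n^2h_t^2h_y\to\infty$.

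We prove consistency under this condition with a logarithmic margin. The proof rests on one observation. After an increasing warp is rounded to a grid, the observations sent to any grid point are consecutive, and there are at most $n^2$ sets of consecutive observations. Bernstein's inequality for these sets, summed over dyadic grids in the manner of Dudley (1967), controls all warps at once. The compactness argument of Wald (1949) then gives consistency.

The model is set out in § 2. The corrected theorem is stated in § 3 and the counterexample in § 4, and § 5 describes what remains undecided. All proofs are in the Appendix.

## 2. Model and Methodology

The observations are $(t_i,y_{1i})$ for $i\le n_1$ and $(s_j,y_{2j})$ for $j\le n_2$, where
$$
y_{1i}=m(t_i)+\epsilon_{1i},\qquad y_{2j}=m(g_0(s_j))+\epsilon_{2j},
$$
$m$ is continuous on $\mathbb R$, and $n=n_1+n_2$. The $t_i$, $s_j$, $\epsilon_{1i}$ and $\epsilon_{2j}$ form four independent random samples. Their densities $f_1$, $f_2$, $f_{\epsilon_1}$ and $f_{\epsilon_2}$ have supports $[a,b]$, $[c,d]$, $\mathbb R$ and $\mathbb R$.

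A *warp* is a continuous, strictly increasing function on $[c,d]$, and $g_0$ is the true warp. Put $S_g=\{s\in[c,d]:a\le g(s)\le b\}$. Let $\mathbb G$ consist of the warps $g$ such that $S_g$ has non-empty interior and $g=g_0$ at some point of $S_g$. We give $\mathbb G$ the supremum norm $\|\cdot\|$. BSS also require each $g$ to have derivative bounded away from zero. Our proof does not need this, and our counterexamples satisfy it.

For probability densities $K_1$ and $K_2$, write $k(x)=K_1(x/h_t)/h_t$ and $w(y)=K_2(y/h_y)/h_y$. The score is $L_n=N_n/D_n$, where
$$
N_n(g)=\frac1{n_1n_2}\sum_{i,j}k(t_i-g(s_j))\,w(y_{1i}-y_{2j}),\qquad
D_n(g)=\frac1{n_1n_2}\sum_{i,j}k(t_i-g(s_j)).
$$
The estimator $\hat g_n$ is any measurable maximizer of $L_n$ over a compact class $\mathbb G_0\subset\mathbb G$. If $D_n$ vanishes somewhere on $\mathbb G_0$, then $\hat g_n$ may be chosen arbitrarily.

## 3. Consistency

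We keep the labels that BSS give to their assumptions.

- **A1** On each bounded interval, $m$ takes each value only finitely often.
- **A2\*** The compact class $\mathbb G_0$ contains $g_0$.
- **A3\*** The four densities are bounded and are continuous on their supports. The densities $f_1$ and $f_2$ are positive inside their supports. The error densities are even and strictly decreasing on $[0,\infty)$.
- **A4\*** The kernels are bounded and have bounded derivatives.
- **A5** $n_1/n\to\xi\in(0,1)$, $h_t\to0$, $h_y\to0$ and $n^2h_th_y^2\to\infty$.

In A4\*, BSS also bound the kernels away from zero on a given closed interval, which we do not use. We replace A5 by the following assumption.

- **A5\*** $n_1/n\to\xi\in(0,1)$, $h_t\to0$, $h_y\to0$ and $n^2h_t^2h_y/(\log n)^6\to\infty$.

The limiting score is $L=N/D$, where $\phi(u)=\int f_{\epsilon_1}(v+u)f_{\epsilon_2}(v)\,dv$ and
$$
N(g)=\int_c^d f_1(g(s))f_2(s)\,\phi\{m(g_0(s))-m(g(s))\}\,ds,\qquad D(g)=\int_c^d f_1(g(s))f_2(s)\,ds.
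$$
The first result locates its maximum. It is due to BSS (Theorems 3.1 and 3.3), and we include a shorter proof.

**Theorem 3.1.** *Assume A1, A2\* and A3\*, and let $g\in\mathbb G$. Then $D(g)>0$. If $L(g)\ge L(g_0)$, then $g=g_0$ on $S_{g_0}$.*

Let $\bar N_n(g)$ and $\bar D_n(g)$ be the conditional expectations of $N_n(g)$ and $D_n(g)$ given the second data set. The next result says that the first data set can be averaged out uniformly in $g$.

**Theorem 3.2.** *Under A2\*, A3\*, A4\* and A5\*,*
$$
\sup_{g\in\mathbb G_0}\bigl\{|N_n(g)-\bar N_n(g)|+|D_n(g)-\bar D_n(g)|\bigr\}\to0\quad\text{in probability.}
$$

These two results give consistency.

**Theorem 3.3.** *Under A1, A2\*, A3\*, A4\* and A5\*,*
$$
\sup_{s\in S_{g_0}}|\hat g_n(s)-g_0(s)|\to0\quad\text{in probability.}
$$
*If no other member of $\mathbb G_0$ agrees with $g_0$ on $S_{g_0}$, and in particular if $g_0([c,d])\subset[a,b]$, then $\|\hat g_n-g_0\|\to0$ in probability.*

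BSS do not mention $S_{g_0}$ in their final theorem, but the restriction is unavoidable. Take $[a,b]=[0,1]$ and $[c,d]=[0,2]$. The choice $m(t)=t$, $g_0(s)=s$ gives the same law of the data as the choice $m(t)=t-(t-1)_+/2$, $g_0(s)=s+(s-1)_+$. Both satisfy the assumptions when $\mathbb G_0$ consists of these two warps, so no estimator is consistent on $(1,2]$ for both.

## 4. Inconsistency for small bandwidths

The bandwidth condition has to change even when $S_{g_0}=[c,d]$.

**Theorem 4.1.** *Let the sample sizes and bandwidths satisfy A5, and suppose that $n^2h_t^2h_y$ does not tend to infinity. Then there is a model satisfying A1, A2\*, A3\* and A4\*, with Gaussian kernels and errors, $S_{g_0}=[c,d]$, and all slopes in $\mathbb G_0$ between $1/6$ and $3/2$, for which*
$$
\limsup_{n\to\infty}\operatorname{pr}\bigl(\|\hat g_n-g_0\|\ge1/2\bigr)>0 .
$$

BSS name Gaussian kernels and classes of bounded slope as examples that meet their conditions. The bandwidths $h_t=n^{-4/5}$ and $h_y=n^{-1/2}$ satisfy A5 and also the bandwidth condition of Bhaumik et al. (2015), yet $n^2h_t^2h_y=n^{-1/10}$.

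## 5. Discussion

Theorem 3.6 of BSS is false as stated, and Theorem 3.3 takes its place. Suppose that $h_t=n^{-\alpha}$ and $h_y=n^{-\beta}$ satisfy A5. Then consistency on $S_{g_0}$ holds for all admissible models and classes if and only if $2\alpha+\beta<2$. Theorem 3.3 also allows bandwidths that A5 excludes, such as $\alpha=1/10$, $\beta=3/2$. For general bandwidths, we leave undecided the range in which $n^2h_t^2h_y\to\infty$ but A5\* fails.

The proof of Theorem 3.3 does without the three variance calculations of BSS. It also needs neither their pointwise limit theorem, their random Lipschitz bound, the uniform continuity of $L$, nor a finite cover of $\mathbb G_0$.

The counterexample uses an infinite-dimensional class. It does not bear on the spline classes in the numerical work of BSS, for which smaller bandwidths may suffice.

## A. Appendix: Proofs of theoretical results

**Proof of Theorem 3.1.** The weight $f_1(g(s))f_2(s)$ is positive inside the interval $S_g$, so $D(g)>0$. Since $\phi$ is even, for $u\ne0$ we have
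$$
2\{\phi(0)-\phi(u)\}=\int\{f_{\epsilon_1}(v)-f_{\epsilon_1}(v+u)\}\{f_{\epsilon_2}(v)-f_{\epsilon_2}(v+u)\}\,dv>0,
$$
because both factors have the sign of $|v+u|-|v|$. Now $L(g)$ is a weighted average of values of $\phi$, and $L(g_0)=\phi(0)$. So $L(g)\ge L(g_0)$ forces $m\circ g=m\circ g_0$ almost everywhere on $S_g$, and by continuity everywhere on $S_g$.

The rest is the counting argument of BSS. Choose $s^*\in S_g$ with $g(s^*)=g_0(s^*)$. Given $s\in S_g$, let $J$ be the closed interval between $s^*$ and $s$, and put $y=m(g(s))=m(g_0(s))$. The bijection $g_0\circ g^{-1}:g(J)\to g_0(J)$ preserves $m$, so these two intervals contain the same finite number of solutions of $m(t)=y$. They extend in the same direction from $g(s^*)$. If one were longer, its far endpoint would be an extra solution. Hence $g=g_0$ on $S_g$.

Finally, the left endpoint of $S_g$ either equals $c$ or is mapped to $a$, and the right endpoint either equals $d$ or is mapped to $b$. Since $g_0$ is strictly increasing, $S_{g_0}=S_g$. ∎

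We use Bernstein's inequality in the following form.

**Lemma A.1.** *Let $X_1,\dots,X_r$ be independent with $|X_i|\le B$. For $0<\delta\le1$, with probability at least $1-2n^{-5}$,*
$$
\Bigl|\sum_i(X_i-EX_i)\Bigr|\le\delta\sum_iE|X_i|+\frac{5B\log n}{\delta}.
$$

*Proof.* Take $\lambda=\pm\delta/B$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$
Ee^{\lambda(X_i-EX_i)}\le\exp(\lambda^2EX_i^2)\le\exp(\delta^2E|X_i|/B).
$$
Multiply over $i$ and apply Markov's inequality. ∎

**Proof of Theorem 3.2.** Put $\eta=\{\log n/(nh_t\sqrt{h_y})\}^{1/2}$, so that $\eta\log n\to0$ by A5\*. Take $n$ so large that $\eta,h_t,h_y\le1$ and $h_t^2h_y\ge n^{-2}$. The letter $C$ denotes constants independent of $n$ and $g$.

We use only two properties of $w$: that $0\le w\le C/h_y$, and that $Ew(y\pm\epsilon)\le C$ for every $y$ and either error $\epsilon$. The constant function $1$ has both properties, so the proof for $N_n$ also covers $D_n$.

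Condition on the $s_j$ and label them in increasing order. Call a set $I$ of consecutive indices a *block*. There are at most $n^2$ blocks. Define
$$
W_I(y)=\frac1{n_2}\sum_{j\in I}w(y-y_{2j}),\qquad F_g(t,y)=\frac1{n_2}\sum_jk(t-g(s_j))\,w(y-y_{2j}).
$$
Let $P_n$ and $P$ denote averaging over the empirical law and the true law of $(t_i,y_{1i})$. Then $N_n(g)-\bar N_n(g)=(P_n-P)F_g$.

*Step 1: truncation.* For fixed $y$ and $I$, Lemma A.1 with $\delta=1$ gives
$$
W_I(y)\le C\Bigl(\frac{|I|}{n}+\frac{\log n}{nh_y}\Bigr)\tag{A.1}
$$
with probability at least $1-2n^{-5}$. Let $\mathcal Y$ be the set of $y$ at which (A.1) holds for every block. It depends only on the second data set, so $\operatorname{pr}(y_{11}\notin\mathcal Y)\le2n^{-3}$. Also $0\le F_g\le C/(h_th_y)\le Cn^2$. Therefore
$$
E\sup_g\bigl|(P_n-P)(F_g1_{\{y\notin\mathcal Y\}})\bigr|\le C/n,
$$
and we may replace $F_g$ by $F_g1_{\{y\in\mathcal Y\}}$.

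*Step 2: dyadic rounding.* Write $[x]_l=2^{-l}\lfloor2^lx\rfloor$ and $\Lambda=\lceil2\log_2n\rceil$. Since $K_1$ is Lipschitz, replacing $g$ by $[g]_\Lambda$ changes $F_g$ uniformly by at most $C/(n^2h_t^2h_y)$, which tends to zero.

The class $\mathbb G_0$ is bounded, so all values of all $[g]_l$ lie in a fixed grid $\Gamma_l$ of at most $C2^l$ points. For $x\in\Gamma_l$, put
$$
\psi_{0,x}(t)=k(t-x),\qquad \psi_{l,x}(t)=k(t-x)-k(t-[x]_{l-1})\quad(l\ge1).
$$
Then
$$
\int|\psi_{l,x}|\le2,\qquad|\psi_{l,x}|\le C\min(h_t^{-1},\,2^{-l}h_t^{-2}).\tag{A.2}
$$
Telescoping gives
$$
F_{[g]_\Lambda}(t,y)=\sum_{l=0}^{\Lambda}\sum_{x\in\Gamma_l}\psi_{l,x}(t)\,W_{I(l,x)}(y),\qquad I(l,x)=\{j:[g(s_j)]_l=x\}.\tag{A.3}
$$
Because $g$ is increasing, for each $l$ the non-empty sets $I(l,x)$ are blocks that partition $\{1,\dots,n_2\}$.

*Step 3: summation.* Condition on the whole second data set. For a level $l\le\Lambda$, a point $x\in\Gamma_l$ and a block $I$, let
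$$
X_i=\psi_{l,x}(t_i)\,W_I(y_{1i})\,1_{\{y_{1i}\in\mathcal Y\}}.
$$
We have $E\{W_I(y_{1i})\mid t_i\}\le C|I|/n$, and $f_1$ is bounded. Together with (A.1) and (A.2), this gives
$$
E|X_i|\le C\frac{|I|}{n},\qquad|X_i|\le C\Bigl(\frac{|I|}{nh_t}+\frac{2^{-l}\log n}{nh_t^2h_y}\Bigr).
$$
Apply Lemma A.1 with $\delta=\eta$, noting that $\log n/(nh_t)\le\eta^2$ and $(\log n)^2/(n^2h_t^2h_y)=\eta^4$. With probability at least $1-C/n$, all of the at most $Cn^4$ triples $(l,x,I)$ satisfy
$$
\bigl|(P_n-P)(\psi_{l,x}W_I1_{\{y\in\mathcal Y\}})\bigr|\le C\eta\Bigl(\frac{|I|}{n}+2^{-l}\Bigr).
$$
On this event, whatever $g$ may be, each level of (A.3) contributes at most $C\eta$, because $\sum_x|I(l,x)|=n_2$ and $|\Gamma_l|\le C2^l$. The total is at most $C\eta(\Lambda+1)$, which tends to zero. ∎

**Proof of Theorem 3.3.** Regard the data sets as initial segments of infinite sequences. Let $Q_n$ and $Q$ be the empirical law and the true law of $(s_j,y_{2j})$. We use two standard facts.

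1. Almost surely, $Q_n$ converges weakly to $Q$ (Varadarajan, 1958).
2. Suppose that $Q_n$ converges weakly to $Q$ and that the measurable functions $H_n$ are uniformly bounded. Suppose also that, for $Q$-almost every $z$, $H_n(z_n)\to H(z)$ whenever $z_n\to z$. Then $\int H_n\,dQ_n\to\int H\,dQ$ (Billingsley, 1968, Theorem 5.5).

By Theorem 3.2, every subsequence has a further subsequence along which the supremum in that theorem tends to zero almost surely. It suffices to prove almost sure convergence along the latter. Fix an outcome for which the supremum tends to zero and fact 1 holds.

Let $g_n\to g$ in $\mathbb G_0$, possibly along a still further subsequence. The density of $(t_i,y_{1i})$ is the bounded function $p(t,y)=f_1(t)f_{\epsilon_1}(y-m(t))$. Thus $\bar N_n(g_n)=\int H_n\,dQ_n$, where
$$
H_n(s,y)=\iint K_1(u)K_2(v)\,p(g_n(s)+h_tu,\;y+h_yv)\,du\,dv .
$$
If $(s_n,y_n)\to(s,y)$ and $g(s)\notin\{a,b\}$, dominated convergence gives $H_n(s_n,y_n)\to p(g(s),y)$. At most two values of $s$ are excluded, so fact 2 yields
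$$
\bar N_n(g_n)\to\int p(g(s),y)\,dQ=N(g).
$$
The same argument with $f_1$ in place of $p$ gives $\bar D_n(g_n)\to D(g)$. Hence
$$
D_n(g_n)\to D(g)>0,\qquad L_n(g_n)\to L(g).\tag{A.4}
$$

By (A.4) and compactness, $D_n$ is eventually positive throughout $\mathbb G_0$. Then $L_n$ is continuous there, and $\hat g_n$ maximizes it. If $g$ is any limit point of $\hat g_n$, then (A.4) and $L_n(\hat g_n)\ge L_n(g_0)$ give $L(g)\ge L(g_0)$. By Theorem 3.1, $g=g_0$ on $S_{g_0}$. Both assertions now follow from compactness. ∎

**Proof of Theorem 4.1.** Pass to a subsequence on which $n^2h_t^2h_y$ is bounded.

Take $[a,b]=[c,d]=[-1,2]$. Let $f_1=f_2$ equal $1/2$ on $[0,1]$ and fall linearly to zero at $-1$ and $2$. Let $m$ and $g_0$ be the identity, the kernels standard normal, and the errors $N(0,\sigma^2)$, with $\sigma\ge1$ to be chosen.

Let $\mathcal B$ consist of the functions on $[-1,2]$ with $g(0)=0$, $g(1)=1/2$ and all difference quotients in $[1/6,3/2]$. Put $\mathbb G_0=\{g_0\}\cup\mathcal B$. This is a subset of $\mathbb G$, and it is compact by the Arzelà–Ascoli theorem. Assumptions A1–A4\* hold, and $\|g-g_0\|\ge1/2$ on $\mathcal B$.

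The constants in $\lesssim$ and $\asymp$ below do not depend on $\sigma$ or $n$, although $n$ must be large in terms of $\sigma$.

*Step 1: a wrong warp with a large numerator.* Let $r=\lceil n\sqrt{h_y/\sigma}\,\rceil$, which tends to infinity by A5. For $q=1,\dots,r$, put
$$
A_q=\Bigl[\frac{2q-1}{2r+1},\frac{2q}{2r+1}\Bigr],\qquad Z_q=\#\{(i,j):s_j\in A_q,\ 2t_i\in A_q,\ |y_{1i}-y_{2j}|\le h_y\}.
$$
Given times in $[0,1]$, the last condition has probability $\asymp h_y/\sigma$. So $EZ_q\asymp n^2h_y/(\sigma r^2)\asymp1$. Separating equal pairs, disjoint pairs and pairs with one common index gives
$$
EZ_q^2\lesssim EZ_q+(EZ_q)^2+(n/r)^3(h_y/\sigma)^2\lesssim1 .
$$
Thus $\operatorname{pr}(Z_q>0)\ge(EZ_q)^2/EZ_q^2\ge4\gamma$ for a constant $\gamma>0$ independent of $\sigma$. The number of $q$ with $Z_q>0$ is at most $r$ and has mean at least $4\gamma r$. It is therefore at least $\gamma r$ with probability at least $3\gamma$.

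For each $q$ with $Z_q>0$, choose the point $(s_j,t_i)$ of one counted pair. For every other $q$, choose any point $(s,s/2)$ with $s\in A_q$. Join $(0,0)$, these $r$ points and $(1,1/2)$ by line segments, and continue with slope $1$ outside $[0,1]$. Between consecutive points, $s$ and $2t$ each increase by between $1/(2r+1)$ and $3/(2r+1)$. The resulting function $g$ therefore lies in $\mathcal B$.

Each chosen pair contributes at least $K_1(0)K_2(1)/(n_1n_2h_th_y)$ to $N_n(g)$. With probability at least $3\gamma$, then,
$$
N_n(g)\gtrsim\frac{r}{n^2h_th_y}\ge\frac1{nh_t\sqrt{\sigma h_y}}.\tag{A.5}
$$

*Step 2: the denominator.* The Gaussian function $k$ is positive definite, even, and decreasing on $[0,\infty)$. Every $g\in\mathcal B$ satisfies $|g(s)-g(s')|\ge|s-s'|/6$. Consequently
$$
2n_1n_2\sup_{g\in\mathcal B}D_n(g)\le\sum_{i,i'}k(t_i-t_{i'})+\sum_{j,j'}k\Bigl(\frac{s_j-s_{j'}}6\Bigr).
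$$
The right side has expectation $\lesssim n^2+n/h_t$. By Markov's inequality, $\sup_{\mathcal B}D_n\lesssim1+1/(nh_t)$ with probability at least $1-\gamma$. Combining this with (A.5), we obtain with probability at least $2\gamma$
$$
\sup_{g\in\mathcal B}L_n(g)\gtrsim\frac1{\sqrt{\sigma h_y}\,(nh_t+1)}.
$$
Since $\sqrt{h_y}\,(nh_t+1)$ is bounded, on this event $\sup_{\mathcal B}L_n\ge\kappa/\sqrt\sigma$, where $\kappa>0$ does not depend on $\sigma$.

*Step 3: the true warp.* Given all the times, $L_n(g_0)$ is a fixed weighted average of the variables $w(y_{1i}-y_{2j})$. Each has conditional expectation at most $1/\sigma$. Hence
$$
\operatorname{pr}\{L_n(g_0)\ge\kappa/\sqrt\sigma\}\le\frac1{\kappa\sqrt\sigma},
$$
which is at most $\gamma$ once $\sigma$ is large enough. Fix such a $\sigma$. For all large $n$ in the subsequence, with probability at least $\gamma$, every maximizer of $L_n$ lies in $\mathcal B$. ∎
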